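# When Does the Outcome of the Expert's Action Matter? Query Exponents for Safe Two-Action Bandits with a Reliable Expert

Claude

*Autonomous unpublished manuscript*

**Keywords:** safe exploration, human-in-the-loop contextual bandit, minimax query complexity, random convex hulls

## Summary

A learner under human oversight can learn from the expert's choices, from the rewards of its own actions, and sometimes from the rewards of the expert's actions. We measure how many queries each source saves. The setting has two actions with complementary linear rewards, a fixed dimension $d\ge3$, and a reliable Boltzmann expert.

## Contribution(s)

1. In this setting we determine the minimax query complexity, up to logarithmic factors, for three feedback types and for i.i.d. and adversarial contexts, when the permitted failure probability is small.
   *Context:* MixUCB (Anonymous, n.d.) states one bound, of order $\Delta^{-2}$ in the safety tolerance $\Delta$, whether or not the expert's reward is observed. The optimal exponents differ, and can lie on either side of 2.
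2. We prove a distribution-free birthday bound for convex hulls.
   *Context:* Classical convex approximation says when a sample's hull nearly contains a constant fraction of the distribution. Our bound covers much smaller samples and is tight up to a logarithm.

## Abstract

We study a contextual bandit learner that may hand any round to a human expert and, with probability $1-\delta$, must never autonomously take an action that is more than $\Delta$ suboptimal. We consider two actions with complementary linear rewards in fixed dimension $d\ge3$, a horizon $T\ge\Delta^{-d/2}$, and a Boltzmann expert with rationality at least $6d\Delta^{-1}\log(3T/\delta)$. For i.i.d. contexts and $\delta\le\Delta^{d/2}$, we determine the optimal number of queries up to logarithmic factors. It is $\Delta^{-(d-2)/2}$ without rewards and $\Delta^{-2(d-2)/(d+2)}$ with rewards on all rounds. If only autonomous rounds reveal rewards, it equals the latter rate for $d\le4$ and is $\Delta^{-(d-2)/3}$ for $d\ge5$. The exponent $(d-2)/3$ comes from a birthday phenomenon: for every distribution on $[-1,1]^{k+1}$, the convex hull of $N\ge N_0(k)$ samples is, with constant probability, within $\varepsilon$ of a fraction $\Omega(\min\{1,N^2\varepsilon^k\})$ of the distribution. For adversarial contexts and the same $\delta$, autonomous rewards do not improve the exponent $d/2$, while the expert's rewards reduce it to $2d/(d+4)$.

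## 1 Introduction

In high-stakes applications, a learning system should ask for help whenever it cannot rule out a serious mistake. The cost of such oversight is the number of times it asks.

MixUCB (Anonymous, n.d.) formalizes this for contextual bandits. It queries a human when its confidence interval is wider than $\Delta$. Given valid confidence sets with squared radii $O(d\log T)$, its authors bound the number of queries by $O(d^2\log T/\Delta^2)$. The same bound covers the case where the reward of the expert's action is hidden (Type I) and the case where it is observed (Type II). They infer that this observation is of little importance.

We ask how far the bound can be improved, and whether the inference survives for optimal learners. We study binary decisions with complementary rewards, and an expert reliable enough to meet the safety requirement herself. Table 1 gives the answer.

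| Contexts | No rewards (Type 0) | Autonomous rewards (Type I) | All rewards (Type II) |
|---|---|---|---|
| i.i.d. | $\frac{d-2}{2}$ | $\max\left\{\frac{d-2}{3},\frac{2(d-2)}{d+2}\right\}$ | $\frac{2(d-2)}{d+2}$ |
| adversarial | $\frac d2$ | $\frac d2$ | $\frac{2d}{d+4}$ |

*Table 1: Exponent of $1/\Delta$ in the minimax number of queries, under Assumptions 1 and 2 and for $\delta\le\Delta^{d/2}$. This range includes $\delta=1/T$.*

The central entry is Type I with i.i.d. contexts. Here the learner receives a reward only after it has become confident enough to act. We show that rare near-repetitions among contexts start this process polynomially earlier than the expert's choices alone could finish it. We also show that no learner can do better.

## 2 Related Work

**Contextual bandits with oversight** The protocol and feedback Types I and II are from MixUCB. We use the confidence ellipsoids and determinant-doubling argument of Abbasi-Yadkori et al. (2011).

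**Reliable learning** Learning that abstains instead of erring goes back to Rivest & Sloan (1988). It includes KWIK learning (Li et al., 2011) and perfect selective classification (El-Yaniv & Wiener, 2010). Reliably learning halfspaces from labels alone is known to have a cost exponential in the dimension, and Hopkins et al. (2020) reduce it using comparison queries under distributional assumptions. Our Type-0 rates belong to this line and serve as baselines. The new results concern the combination of labels with rewards.

**Selective sampling and active learning** Sekhari et al. (2023) bound regret and queries for noisy experts, assuming a strongly convex link potential. That assumption degenerates as a Boltzmann expert becomes perfectly rational. Baharav et al. (2025) minimize queries in a logistic model subject to an average error constraint. Our constraint applies to every autonomous action.

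**Convex approximation** We borrow the device of separating points by adding their normal vectors from Dudley (1974) and Bronshteyn & Ivanov (1975). The groups in our proof of Theorem 1 are an exterior analogue of the cap covering of Arya et al. (2017). Bárány et al. (2020) and Hayakawa et al. (2023) study exact containment in random hulls for general distributions. We know of no earlier version of our approximate-containment bound.

## 3 Problem Formulation

### 3.1 Contextual Bandit

Let $B$ denote the Euclidean unit ball, and put $k=d-2$. In round $t\le T$, a context $x_t\in B\subset\mathbb R^d$ arrives. Contexts are either i.i.d. from an unknown distribution $\mu$, or chosen by an adversary who sees the past.

An action $a\in\{-1,+1\}$ earns a conditionally independent reward in $[0,1]$ with mean
$$f^*(x,a)=\tfrac12(1+a\,\theta^*\!\cdot x),\qquad \theta^*\in B .$$
The two means sum to one, as when a correct diagnosis earns 1 and an incorrect one earns 0. This is a special case of the linear model of MixUCB, with features $(1,ax)/\sqrt2\in\mathbb R^{d+1}$.

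### 3.2 Expert Feedback

In each round the expert has a proposal $\tilde a_t$, drawn with probability proportional to $\exp(\alpha f^*(x_t,a))$. We allow $\alpha=\infty$, with ties broken uniformly. If the learner queries, $\tilde a_t$ is revealed and played. Otherwise the learner acts autonomously and $\tilde a_t$ stays hidden.

- **Type 0:** No reward is observed.
- **Type I:** Rewards are observed on autonomous rounds.
- **Type II:** Rewards are observed on all rounds.

### 3.3 Safety and Query Complexity

**Definition 1.** A learner is *safe* if, on every instance, with probability at least $1-\delta$ all its autonomous actions satisfy $a_t\,\theta^*\!\cdot x_t\ge-\Delta$.

Let $Q^{\rm iid}_0,Q^{\rm iid}_{\rm I},Q^{\rm iid}_{\rm II}$ be the smallest worst-case expected numbers of queries of safe learners under the three feedback types. Define $Q^{\rm adv}$ likewise.

Put $L=\log(T/\delta)$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $X\lesssim Y$ for $X\le CL^CY$, and $X\approx Y$ when both directions hold.

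## 4 Human-in-the-loop Framework

### 4.1 Constructing Confidence Sets

From the rewards it records, the learner forms
$$V=I+\sum_s x_sx_s^\top,\qquad \hat\theta=V^{-1}\sum_s a_s(2r_s-1)x_s,\qquad \mathcal E=\{\theta:\|\theta-\hat\theta\|_V\le\beta\},$$
where $\beta=1+\sqrt{2\log(3/\delta)+d\log(1+T)}$.

Each expert action contributes a halfspace
$$\{\theta:\tilde a_s\,\theta\cdot x_s\ge-\tau\},\qquad \tau=\Delta/(6d).\tag{1}$$
A set $\Theta$ *certifies* $a$ at $x$ if $a\,\theta\cdot x\ge-\Delta$ for every $\theta\in\Theta$. The empty set certifies everything.

> **Algorithm 1 (i.i.d. contexts).** Input: block length $n$, number of trials $g\le n$. Start with $\Theta=B$ and repeat the following *stage*.
>
> 1. Let $U$ be the set of contexts at which $\Theta$ certifies no action. Throughout the stage, answer contexts outside $U$ with a certified action.
> 2. Query on the next $n$ contexts in $U$. Intersect $\Theta$ with their halfspaces (1) to obtain $\Theta'$.
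> 3. On each of the next $n$ contexts $x\in U$, play an action certified by $\Theta'$ if one exists. If none exists and $x$ is among the first $g$, make a *trial*: play $\operatorname{sgn}(\bar\theta\cdot x)$, where $\bar\theta$ is the centroid of $\Theta'$ and $\operatorname{sgn}0=1$. Otherwise query. Record the rewards observed in this step.
> 4. Recompute $\mathcal E$ and set $\Theta=\Theta'\cap\mathcal E$.

### 4.2 Theoretical results

Proofs are in Section 7.

**Assumption 1 (Reliable expert).** $\alpha\ge6d\,\Delta^{-1}\log(3T/\delta)$.

**Assumption 2.** The dimension $d\ge3$ is fixed, $\Delta$ and $\delta$ are below a sufficiently small constant depending on $d$, and $T\ge\Delta^{-d/2}$.

**Lemma 1 (Certified actions are safe).** *Under Assumption 1, with probability at least $1-2\delta/3$, $\theta^*$ lies in every halfspace (1) and every ellipsoid $\mathcal E$.*

The next result controls how soon certified actions become available.

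**Theorem 1 (Birthday bound for convex hulls).** *For each $k\ge1$ there are $c>0$ and $N_0$ with the following property. Let $\nu$ be any distribution on $[-1,1]^{k+1}$, let $\varepsilon>0$, and let $X_1,\dots,X_N$ be i.i.d. from $\nu$, with $N\ge N_0$. With probability at least $1/4$,*
$$\nu\big(\operatorname{conv}(X_1,\dots,X_N)+\varepsilon B\big)\ge c\min\{1,N^2\varepsilon^k\}.$$

Covering the cube by $\varepsilon$-balls gives only order $\min\{1,N\varepsilon^{k+1}\}$. Remark 1 shows that Theorem 1 is tight up to a logarithm.

For $\gamma\in(0,1]$, define
$$F(\gamma)=\Delta^{-\frac{2k}{k+4}}\,\max\{\gamma,\Delta^{k/3}\}^{-\frac{(k-2)_+}{k+4}} .$$

**Theorem 2 (Query complexity, i.i.d. contexts).** *Under Assumptions 1 and 2,*
$$Q_0^{\rm iid}\approx\Delta^{-k/2},\qquad Q_{\rm II}^{\rm iid}\approx\Delta^{-\frac{2k}{k+4}},\qquad F(\delta^{2/3})\lesssim Q_{\rm I}^{\rm iid}\lesssim F(\delta).$$
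*In particular, if $\delta\le\Delta^{k/2}$, then $Q^{\rm iid}_{\rm I}\approx\Delta^{-\max\{k/3,\;2k/(k+4)\}}$.*

Here is the intuition. About $v^{-2}$ rewards locate $\theta^*$ to accuracy $v$, after which $(v/\Delta)^{k/2}$ expert choices finish the task. Balancing these gives the Type-II rate. Under Type I, Theorem 1 turns $n$ queries into about $n^3(\Delta/v)^k$ rewards. When $k>2$, the hardest step is the first one, $v=1$, which needs $n\approx\Delta^{-k/3}$.

**Theorem 3 (Query complexity, adversarial contexts).** *Under Assumptions 1 and 2,*
$$Q_0^{\rm adv}\approx\Delta^{-d/2},\qquad Q_{\rm II}^{\rm adv}\approx\Delta^{-\frac{2d}{d+4}}.$$
*If also $\delta\le\Delta^{d/2}$, then $Q^{\rm adv}_{\rm I}\approx\Delta^{-d/2}$.*

The lower bounds hold even when the learner knows $\alpha$ and the context distribution or sequence.

## 5 Comparison of Feedback Types

All comparisons in this section are under Assumptions 1 and 2.

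**Combining choices and rewards** In every dimension, the Type-II exponent is strictly below the Type-0 exponent. It is also strictly below 2, the exponent for estimating a mean reward to accuracy $\Delta$.

**The outcome of the expert's action** With i.i.d. contexts, observing this outcome saves at most logarithmic factors when $d\le4$ or $\delta$ is constant. For $d\ge5$, hiding it costs a factor polynomial in $1/\delta$, which saturates at the rate $\Delta^{-(d-2)/3}$. For example, at $d=14$ and $\delta=1/T$, the exponents for Types 0, I and II are $6$, $4$ and $3/2$.

**The MixUCB bound** Take $T=\lceil\Delta^{-d/2}\rceil$ and $\delta=1/T$. No safe Type-I learner achieves $\Delta^{-2}\operatorname{polylog}T$ queries for adversarial contexts with $d\ge5$, or for i.i.d. contexts with $d\ge9$. Thus the Type-I guarantees of MixUCB cannot hold uniformly in $\alpha$ with squared radii $O(d\log T)$.

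## 6 Conclusion

For complementary binary decisions and a reliable expert, Table 1 gives the optimal query exponents at high confidence. Two ranges remain unresolved under Type I. For i.i.d. contexts with $d\ge5$ and $\Delta^{k/2}\ll\delta\ll1$, our bounds differ in their power of $\delta$. For adversarial contexts with $\delta>\Delta^{d/2}$, we have not determined the rate. Our upper bounds do not cover noisier experts or general features, and we have not optimized constants or logarithmic factors in $d$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. MixUCB: Enhancing safe exploration in contextual bandits with human oversight. Manuscript, n.d.

S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.

T. Z. Baharav, S. Dragazis, and A. Pacchiano. The good, the bad, and the sampled: a no-regret approach to safe online classification. arXiv:2510.01020, 2025.

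I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, and G. Rote. Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue*, 2020.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Relat. Fields*, 2023.

M. Hopkins, D. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. *NeurIPS*, 2020.

L. Li, M. Littman, T. Walsh, and A. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 2011.

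R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge, 2014.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

# Supplementary Materials

## 7 Main Proofs

We use three standard facts. For the convex geometry, see Schneider (2014).

**(F1)** Let a nonempty compact convex set in $\mathbb R^m$ have centroid $\bar u$, taken in its affine hull. Every affine function $\varphi$ that is nonnegative on the set has maximum at most $(m+1)\varphi(\bar u)$ there. This is Minkowski's centroid inequality.

**(F2)** A binomial variable is at least the integer part of its mean with probability at least $1/2$.

**(F3)** Let $P\subset[-1,1]^{k+1}$ be nonempty, compact and convex, and let $0<\rho\le1/4$. Tile space by cubes of diameter $\sqrt\rho$. At most $C\rho^{-k/2}$ cubes meet the shell $\{y:1\le\operatorname{dist}(y,P)\le1+\rho\}$. Indeed, these cubes lie in a shell of thickness $3\sqrt\rho$, whose volume is $O(\sqrt\rho)$ by Steiner's formula.

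### 7.1 The birthday bound

*Proof of Theorem 1.* Put $D=k+1$, $N'=\lfloor N/2\rfloor$ and $P=\operatorname{conv}(X_1,\dots,X_{N'})$.

**Step 1: coarse approximation.** Among any finite family of points in the cube, at most $C\rho^{-k/2}$ are farther than $\rho$ from the hull of the others.

To see this, give each such point $x_i$ a unit vector $u_i$ with $u_i\cdot(x_i-x_j)>\rho$ for all $j\ne i$. Then $x_i+u_i$ is at distance 1 from the hull of the whole family. For two such points,
$$|(x_i+u_i)-(x_j+u_j)|^2\ge4(u_i-u_j)\cdot(x_i-x_j)>8\rho .$$
They therefore occupy different cubes in (F3), which proves the claim.

By exchangeability, the expected mass outside $P+\rho B$ is at most $C\rho^{-k/2}/N'$. Choose $\rho=(C'/N')^{2/k}$ so that this is at most $1/4$, and choose $N_0$ so that $\rho\le1/4$. With probability at least $1/2$,
$$\nu(P+\rho B)\ge1/2 .$$
Condition on such a $P$. If $\varepsilon\ge\rho$ we are done, so assume $\varepsilon<\rho$.

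**Step 2: grouping.** Let $\sigma_P$ be the support function of $P$. For $x\in(P+\rho B)\setminus P$, define
$$\mathcal N(x)=\{u\in B:u\cdot x\ge\sigma_P(u)\}.$$
This is a convex cone intersected with $B$. It has nonempty interior and lies in a halfspace through the origin, so its centroid $\bar u(x)$ is nonzero. Let $u(x)=\bar u(x)/|\bar u(x)|\in\mathcal N(x)$. This is a Borel function of $x$.

The point $x+u(x)$ lies in the shell of (F3). Group the points $x$ by the cube containing $x+u(x)$. There are at most $C\rho^{-k/2}$ groups.

Let $x,y$ be in the same group. For all $u\in\mathcal N(x)$,
$$u\cdot(x-y)\ge\sigma_P(u)-u\cdot y\ge-\rho .$$
Likewise $u(y)\cdot(x-y)\le\rho$. Also,
$$(u(x)-u(y))\cdot(x-y)\le\tfrac14|x+u(x)-y-u(y)|^2\le\rho/4 .$$
Hence $u(x)\cdot(x-y)\le2\rho$, and so $\bar u(x)\cdot(x-y)\le2\rho$. Applying (F1) to $\varphi(u)=u\cdot(x-y)+\rho$ yields
$$|u\cdot(x-y)|\le3(D+1)\rho\qquad\text{for all }u\in\mathcal N(x).\tag{2}$$

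**Step 3: splitting groups into chains.** Fix a group $G$, a point $x_0\in G$, and $p\in P$ with $|p-x_0|\le\rho$. Define the norm
$$\|z\|_G=\max\Big\{|z|,\ \rho^{-1}\sup_{x\in G,\;u\in\mathcal N(x)}|u\cdot z|\Big\}.$$
Write $y-p=(y-x)+(x-x_0)+(x_0-p)$ and apply (2) twice. For every $y\in G$, this gives
$$0<h(y):=\|y-p\|_G\le A:=6D+7 .$$

The unit sphere of any norm on $\mathbb R^D$ can be partitioned into $C\eta^{-k}$ Borel sets of diameter at most $\eta\le1$. This follows by packing balls of radius $\eta/4$ between the spheres of radii $1\pm\eta/4$. Take $\eta=\varepsilon/(A\rho)$, and split $G$ into classes according to the set containing $(y-p)/h(y)$.

Suppose $x,y$ are in one class and $h(y)\le h(x)$. The point
$$y'=p+\frac{h(y)}{h(x)}(x-p)\in\operatorname{conv}(P\cup\{x\})$$
satisfies $\|y-y'\|_G\le A\eta=\varepsilon/\rho$. For a unit vector $u\in\mathcal N(y)$, we get $u\cdot y\le u\cdot y'+\varepsilon$. For any other unit vector, $u\cdot y<\sigma_P(u)$. Therefore
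$$y\in\operatorname{conv}(P\cup\{x\})+\varepsilon B .\tag{3}$$

Add $P$ itself as one class, with constant $h$. We have partitioned $P+\rho B$ into
$$M\le C\rho^{-k/2}(\rho/\varepsilon)^k\le C/(N\varepsilon^k)$$
classes, each satisfying (3).

**Step 4: the remaining samples.** Say that $x$ *covers* the points $y$ of its class with $h(y)\le h(x)$. Reveal $N'$ further samples one at a time.

While the covered mass is below $1/4$, the uncovered part of $P+\rho B$ has mass at least $1/4$. Within one class, the uncovered points that would cover less than $1/(8M)$ of new mass have total mass at most $1/(8M)$, because $h$ totally preorders the class. So the next sample adds at least $1/(8M)$ with conditional probability at least $1/8$.

By (F2) and stochastic domination, with probability at least $1/2$ the final covered mass is at least
$$\min\Big\{\frac14,\frac{\lfloor N'/8\rfloor}{8M}\Big\}\ge c\min\{1,N^2\varepsilon^k\}.$$
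By (3), all covered points are within $\varepsilon$ of the sample hull. ∎

### 7.2 Upper bounds

*Proof of Lemma 1.* Each proposal violates $\tilde a_t\,\theta^*\!\cdot x_t\ge-\tau$ with probability at most $e^{-\alpha\tau}\le\delta/(3T)$.

The response $a_s(2r_s-1)\in[-1,1]$ has conditional mean $\theta^*\!\cdot x_s$, so its noise is 1-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability $1-\delta/3$, at all times
$$\|\hat\theta-\theta^*\|_V\le1+\sqrt{\log\det V+2\log(3/\delta)} .$$
Finally, $\det V\le(1+T)^d$. ∎

Now fix $\Theta\subset\mathcal E$ with uncertified set $U$, and let $\omega(x)=\beta\|x\|_{V^{-1}}$. Over $\mathcal E$, the value $\theta\cdot x$ ranges over $\hat\theta\cdot x\pm\omega(x)$. For $x\in U$ this interval contains points above $\Delta$ and below $-\Delta$. Hence
$$\Delta<\omega(x)\le\beta,\qquad |\hat\theta\cdot x|\le\omega(x).$$
Split $U$ into $O(L)$ *levels* $W=\{x\in U:w\le\omega(x)<2w\}$, where $w=2^i\Delta\le\beta$. For a level, write $v=w/\beta\le1$ and $\varepsilon=\Delta/(9w)$.

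**Lemma 2.** *For each level there is a map $p:W\times\{\pm1\}\to\partial[-1,1]^d$ with the following property. Suppose every $\theta\in\Theta'\subset\Theta$ satisfies $a_i\theta\cdot x_i\ge-\tau$ for some given pairs $(x_i,a_i)\in W\times\{\pm1\}$. If $p(x,a)$ is within $\varepsilon$ of the hull of the points $p(x_i,a_i)$, then $\Theta'$ certifies $a$ at $x$.*

*Proof.* Let $H=\hat\theta\hat\theta^\top+\beta^2V^{-1}$, $z=aH^{1/2}x$ and $p(x,a)=z/\|z\|_\infty$. Since $|z|^2=(\hat\theta\cdot x)^2+\omega(x)^2$, we have $w/\sqrt d\le\|z\|_\infty\le3w$.

For $\theta\in\mathcal E$ and any $y$,
$$|\theta\cdot y|\le|\hat\theta\cdot y|+\omega(y)\le\sqrt2\,|H^{1/2}y| .$$
Thus $\psi=H^{-1/2}\theta$ has norm at most $\sqrt2$. For $\theta\in\Theta'$ we have $\psi\cdot p(x_i,a_i)\ge-\tau\sqrt d/w$, and consequently
$$a\,\theta\cdot x=\|z\|_\infty\,\psi\cdot p(x,a)\ge-3\sqrt d\,\tau-3\sqrt2\,w\varepsilon\ge-\Delta.\qquad∎$$

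We also use the following observation. Since $\det(V+\sum xx^\top)\ge\det V\,(1+\sum\|x\|_{V^{-1}}^2)$,
$$\text{recording }\lceil v^{-2}\rceil\text{ rewards at contexts in }W\text{ at least doubles }\det V.\tag{4}$$

*Proof of the upper bounds in Theorem 2.* Let $F$ be the claimed rate: $\Delta^{-k/2}$, $F(\delta)$ or $\Delta^{-2k/(k+4)}$ for Types 0, I and II respectively. In each case $1\le F\le T$. Run Algorithm 1 with
$$n=\lceil C_1L^{k+3}F\rceil,\qquad g=\Big\lfloor\frac{c_1\delta n}{L^2\log n}\Big\rfloor\ \text{ for Type I},\qquad g=0\ \text{ otherwise}.$$
The constant $c_1$ is chosen sufficiently small, and then $C_1$ sufficiently large.

**Step 1: four alternatives.** For every $v\in(0,1]$, at least one of the following holds:

- (a) $F\ge(v/\Delta)^{k/2}$;
- (b) the feedback is Type I and $F^3\ge v^{k-2}\Delta^{-k}$;
- (c) the feedback is Type I and $\delta F\ge v^{-2}$;
- (d) the feedback is Type II and $F\ge v^{-2}$.

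For Type 0, (a) always holds.

For Type II, and for Type I with $k\le2$, put $v_0=\Delta^{k/(k+4)}$. Then $F=v_0^{-2}=(v_0/\Delta)^{k/2}$, so (a) holds for $v\le v_0$. For $v>v_0$, Type II satisfies (d). Type I satisfies (b), because $v^{k-2}\Delta^{-k}\le v_0^{k-2}\Delta^{-k}=F^3$.

Finally, consider Type I with $k\ge3$. If $\delta\le\Delta^{k/3}$, then $F=\Delta^{-k/3}$ and (b) holds. Otherwise $F^{(k+4)/2}=\Delta^{-k}\delta^{-(k-2)/2}$. If (c) fails, then $v<(\delta F)^{-1/2}$, and substitution gives (b).

**Step 2: progress in a stage.** For the analysis, extend the stream beyond time $T$. Condition on the start of a stage with $\mu(U)>0$. The contexts falling in $U$, together with their proposals, are i.i.d. Let $\nu=\mu(\cdot\mid U)$.

By pigeonholing, there are a level $W$ and a facet of $[-1,1]^d$ such that, with probability at least $\lambda=c/L$, a pair $(x,\tilde a)$ has $x\in W$ and $p(x,\tilde a)$ on that facet. The facet is a cube of dimension $k+1$.

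By (F2), the first block contains at least $N=\lfloor\lambda n\rfloor\ge N_0$ such pairs with probability at least $1/2$. Apply Theorem 1 to the first $N$ of their images, and then apply Lemma 2. With probability at least $1/8$, the set $G\subset W$ of contexts certified by $\Theta'$ satisfies
$$\nu(G)\ge c\lambda\min\{1,N^2\varepsilon^k\}.\tag{5}$$

Call the stage *successful* if $\mu(U)$ shrinks by a factor $1-c\lambda$ or $\det V$ doubles. If $N^2\varepsilon^k\ge1$, then (5) gives success. This covers (a), because $\varepsilon=\Delta/(9\beta v)$ and $\beta^2=O(L)$.

In the other cases, the number of rewards recorded in $W$ dominates a binomial variable. Its mean is at least:

- $cN^3\varepsilon^k$ in case (b), given (5) and $N^2\varepsilon^k<1$;
- $\lambda g$ in case (c);
- $\lambda n$ in case (d).

Our choices of $n$ and $g$ make the relevant mean at least $2v^{-2}\ge\lceil v^{-2}\rceil$. By (F2) and (4), every stage succeeds with conditional probability at least $1/16$.

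**Step 3: counting stages.** Consider stages that begin by time $T$ with $\mu(U)\ge1/T$. The sets $U$ are nested. Apart from the last such stage, at most $d\log_2(1+T)$ of them double the determinant, and at most $C\lambda^{-1}\log T$ shrink $\mu(U)$ as above. Their expected number is therefore $O(L^2)$.

Once $\mu(U)<1/T$, at most one further context falls in $U$ in expectation. The expected total number of stages is thus $O(L^2)$, with a constant independent of $c_1$ and $C_1$. Each stage makes at most $2n$ queries, for an expected total of $O(L^{k+5}F)$.

**Step 4: safety of trials.** Lemma 1 covers certified actions. For trials, define
$$R_\theta=\{x:\operatorname{sgn}(\theta\cdot x)\,\theta^*\!\cdot x<-\Delta\}.$$
On the event of Lemma 1, $R_{\bar\theta}$ contains no context of the first block. Indeed, let $x$ be such a context with $|\theta^*\!\cdot x|>\Delta$. Then $\tilde a=\operatorname{sgn}(\theta^*\!\cdot x)$. The function $\theta\mapsto\tilde a\,\theta\cdot x+\tau$ is nonnegative on $\Theta'$ and exceeds $\Delta$ at $\theta^*\in\Theta'$. By (F1),
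$$\tilde a\,\bar\theta\cdot x>\Delta/(d+1)-\tau>0 .$$

The sets $R_\theta$ have VC dimension at most $d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability $1-1/n$ every $R_\theta$ that misses the first block has $\nu$-mass at most $C\log n/n$. Summing over trials and stages, the probability that the event of Lemma 1 holds and some trial is unsafe is at most $CL^2g\log n/n\le\delta/3$. ∎

*Proof of the upper bounds in Theorem 3.* Start with $\Theta=B$. Play a certified action if there is one. Otherwise query and immediately impose (1). Under Type II, record the rewards of queried rounds. Whenever $\det V$ has doubled since $\mathcal E$ was last computed, recompute $\mathcal E$ and intersect it with $\Theta$. This learner is safe by Lemma 1, and it has $O(L)$ phases between recomputations.

Fix a phase, a level and a facet. By Lemma 2, each queried pair has an image $p$ farther than $\varepsilon$ from the hull $P$ of the earlier images. Working in the $(d-1)$-dimensional facet, choose a unit vector $u$ with $u\cdot p>\sigma_P(u)+\varepsilon$. The cap
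$$\{p+y:|y|\le1,\ u\cdot y\ge1-\varepsilon\}$$
lies in $\operatorname{conv}(P\cup\{p\})+B$ and outside $P+B$. Its volume is at least $c\varepsilon^{d/2}$. The volume of $P+B$ is bounded, so there are at most $C(\beta v/\Delta)^{d/2}$ such queries. This gives $\Delta^{-d/2}$ for Types 0 and I.

Under Type II, (4) also limits each level to $\lceil v^{-2}\rceil$ queries per phase. It remains to note that
$$\min\{(v/\Delta)^{d/2},v^{-2}\}\le\Delta^{-2d/(d+4)}.\qquad∎$$

### 7.3 Lower bounds

We use Bernoulli rewards and the standard lifting of balls to halfspaces. For $\xi\in[0,1]^k$ and $h\in[0,1]$, let
$$x(\xi,h)=(1,\ \xi,\ |\xi|^2-h)/(k+1)\in B .$$
For a scale $w>\Delta$, a center $\zeta\in[-1,2]^k$ and $|b|\le1$, let
$$\theta_0=(k+1)w\,(1,0,\dots,0),\qquad \theta_{\zeta,b}=(k+1)w\,(|\zeta|^2-b,\ -2\zeta,\ 1).$$
Then
$$\theta_0\cdot x(\xi,h)=w,\qquad \theta_{\zeta,b}\cdot x(\xi,h)=w(|\xi-\zeta|^2-b-h).$$
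All these parameters have norm at most $C_0w$. We keep $w\le w_0$, a constant small enough that $C_0w_0\le1/2$.

Fix a safe learner, and consider the first $n\le T$ rounds. Write $P_0$ for the law under $\theta_0$. By safety and Assumption 1,
$$P_0(\text{all }n\text{ actions are }+1)\ge1-2\delta.\tag{6}$$

Say that $\theta$ *separates* round $t$ if $\theta\cdot x_s\ge\Delta$ for all $s<t$ and $\theta\cdot x_t<-\Delta$. A parameter separates at most one round. Let $A_M(\theta)$ be the event that $\theta$ separates some round $t\le n$ such that:

- round $t$ is autonomous;
- all actions through round $t$ are $+1$;
- at most $M$ rewards were observed before round $t$.

**Lemma 3.** *Suppose the law of the context sequence is fixed in advance, and $Mw^2$ is below a sufficiently small constant. For every $\theta=\theta_{\zeta,b}$,*
$$P_0(A_M(\theta))\le6\delta+e^{-c/(Mw^2)},$$
*where the last term is zero if $M=0$.*

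*Proof.* Safety gives $P_\theta(A_M(\theta))\le\delta$. On this event, consider the likelihood ratio of $P_\theta$ to $P_0$ up to the decision in round $t$. Each expert response contributes at least $1-e^{-\alpha\Delta}$, so together they contribute at least $1/2$.

Each observed reward contributes a log-ratio of magnitude at most $Cw$, with conditional $P_0$-mean at least $-Cw^2$. By the maximal Azuma inequality, the first $M$ partial sums all exceed $-1$, except with probability $e^{-c/(Mw^2)}$. Outside this exception, the full likelihood ratio is at least $1/(2e)>1/6$. ∎

For i.i.d. contexts, take $x_t=x(\xi_t,0)$ with $\xi_t$ uniform on $[0,1]^k$. Put $\kappa=\max\{k,2\}$.

**Lemma 4.** *There are constants $J_0,C_2,c_2$ with the following property. Let $J\ge J_0$ and $2\le n\le T$ be integers. Put $\eta=4^{-Jk}$ and $m=\lceil C_2J\eta n\rceil$. Set $M=0,m,n$ for Types 0, I, II respectively. If*
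$$n^2<\eta\Big(\frac{w}{8\Delta}\Big)^k,\qquad Mw^2\le\frac{c_2}{J},\qquad \delta\le c_2\,\eta\,2^{-J\kappa},\tag{7}$$
*then every safe learner makes at least $n/4$ expected queries under $\theta_0$.*

*Proof.* For $0\le j\le J$, put
$$R_j=2^{-j}n^{-1/k},\qquad r_j=2^{j-2J}n^{-1/k}\le R_j .$$
Let $D_1\le D_2$ be the two smallest distances from $\xi_t$ to earlier points, with missing distances set to infinity. Call round $t$ *exposed* if $D_1\ge r_j$ and $D_2\ge3R_j$ for some $j$.

**Most rounds are exposed.** If round $t$ is not exposed, consider the smallest $j$ with $D_2\ge3R_j$. One of the following must occur:

- no such $j$ exists, so $D_2<3R_J$;
- $j=0$ and $D_1<r_0$;
- $j\ge1$, $D_1<r_j$ and $D_2<6R_j$.

Union bounds over earlier points and pairs give probabilities at most $Cn^2R_J^{2k}$, $Cnr_0^k$ and $Cn^2(r_jR_j)^k$ respectively. Each is $O(\eta)$, so
$$P(t\text{ is not exposed})\le C(J+1)\eta.\tag{8}$$

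**Exposed rounds have many separators.** Let round $t$ be exposed at index $j$, and write $r=r_j$ and $R=R_j$. Let $e$ be the unit vector from the nearest earlier point toward $\xi_t$, chosen arbitrarily if $t=1$. Consider the centers
$$\zeta=\xi_t+\ell u,\qquad |u|=1,\quad u\cdot e\ge\tfrac12,\quad \ell\in[R-r/4,\ R-r/8].$$
They lie in $[-1,2]^k$ and have volume at least $crR^{k-1}\ge c2^{-J\kappa}/n$.

The distance from $\zeta$ to $\xi_t$ is at most $R-r/8$. Its distance to the nearest earlier point is at least $\ell+r/2\ge R+r/4$. Its distance to every other earlier point is at least $2R$. Therefore $\theta_{\zeta,R^2}$ has inner product at most $-wrR/8$ with $x_t$, and at least $wrR/2$ with every earlier context. The first condition in (7) says exactly that $wrR/8>\Delta$. So this parameter separates round $t$.

Let $\pi$ be the law of $\theta_{\zeta,R_j^2}$ for uniform $j\in\{0,\dots,J\}$ and uniform $\zeta\in[-1,2]^k$. We have shown that each exposed round is separated with $\pi$-probability at least $c2^{-J\kappa}/(Jn)$.

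**Few rounds can be autonomous.** By (8) and Markov's inequality, we can choose $C_2$ so that at most $m/2$ rounds are unexposed, with probability at least $9/10$. Choose $J_0$ so that $m\le n/2$.

Suppose that, with $P_0$-probability at least $1/2$, at least $m$ of the first $n$ rounds are autonomous. By (6), with probability at least $1/5$, all actions are also $+1$ and at least $m/2$ of the first $m$ autonomous rounds are exposed. Each of these rounds is preceded by at most $M$ rewards, and their sets of separators are disjoint. Hence
$$\int P_0(A_M(\theta))\,\pi(d\theta)\ge\frac15\cdot\frac m2\cdot\frac{c2^{-J\kappa}}{Jn}\ge c\,\eta\,2^{-J\kappa}.$$
For small $c_2$, this contradicts Lemma 3 and (7). Thus more than $n/2$ rounds are queried with probability at least $1/2$. ∎

*Proof of the lower bounds in Theorem 2.* For Type 0, apply Lemma 4 with $J=J_0$, $w=w_0$ and $n=\lfloor c\Delta^{-k/2}\rfloor$.

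For Type II, take $J=J_0$, $w=c'/\sqrt n$ and $n=\lfloor c\Delta^{-2k/(k+4)}\rfloor$, choosing first $c'$ and then $c$ small. This bound also applies to Type I, and settles it for $k\le2$.

For Type I with $k\ge3$, put $\gamma=\max\{\delta^{2/3},\Delta^{k/3}\}$ and $F=F(\delta^{2/3})$. Direct calculation gives
$$\gamma F\ge1,\qquad F^2=\gamma\,(\gamma F)^{-k/2}\Delta^{-k}.\tag{9}$$
Let $J$ be the largest integer with $\eta=4^{-Jk}\ge c_2^{-2/3}\gamma$. If $J<J_0$, then $\gamma$ is bounded below by a constant, and the Type-II bound suffices.

Otherwise $\eta\le C\gamma$ and $J\le C\log(1/\Delta)$. The third condition in (7) holds because $\eta2^{-J\kappa}=\eta^{3/2}$. Choose
$$w=\frac{c'}{J\sqrt{\gamma F}},\qquad n=\lfloor cJ^{-k/2}F\rfloor .$$
Since $\gamma F\ge1$, we have $m\le CJ\gamma F$. This gives the second condition in (7) for small $c'$. The identity in (9) gives the first condition for small $c$.

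In all three cases, Assumption 2 ensures $2\le n\le T$. ∎

**Remark 1 (Tightness of Theorem 1).** The contexts $x(\xi,0)$ lie in a copy of $[-1,1]^{k+1}$. An exposed context is at distance at least $4^{-J}n^{-2/k}/(8C_0)$ from the hull of its predecessors. Take $n=N+1$ and the largest $J\ge0$ for which this distance exceeds $\varepsilon$. By (8), the expected mass within $\varepsilon$ of the hull of $N$ samples is $O(q\log(2/q))$ whenever $q=N^2\varepsilon^k\le1$. If no such $J$ exists, $q$ is bounded below and the claim is immediate.

*Proof of the lower bounds in Theorem 3.* Let $N=\lfloor\sqrt{w/(3\Delta)}\rfloor$. Present all $n=N^d\le T$ contexts $x(\xi,h)$ with
$$\xi\in\{1/N,2/N,\dots,1\}^k,\qquad h\in\{1/N^2,2/N^2,\dots,1\},$$
in nondecreasing order of $h$. For round $t$, take $\theta_t=\theta_{\xi_t,b}$ with $b=1/(2N^2)-h_t$. Then
$$\theta_t\cdot x_s=w\Big(|\xi_s-\xi_t|^2+h_t-h_s-\frac1{2N^2}\Big).$$
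This is at least $w/(2N^2)>\Delta$ for $s<t$, and equals $-w/(2N^2)$ for $s=t$. So $\theta_t$ separates round $t$.

For Type 0, take $w=w_0$ and $M=0$. For Type II, take $w=c\Delta^{d/(d+4)}$ and $M=n$, so that $Mw^2$ is a small constant. In both cases, Lemma 3 and (6) show that each round is autonomous with probability at most $1/2$. The expected number of queries is at least $n/2$, which has the claimed order.

For Type I, take $w$ to be a small constant. No reward is observed before the first autonomous round. Apply Lemma 3 with $M=0$ to each possible position of that round, and use (6). The probability that any of the $n$ rounds is autonomous is at most $6\delta n+2\delta$. When $\delta\le\Delta^{d/2}$, we have $\delta n\le w^{d/2}$, so this probability is at most $1/2$. The expected number of queries is again at least $n/2\ge c\Delta^{-d/2}$. ∎
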